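\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the restriction to real coefficients and to unitarity\\ for rational approximation on the disk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare real and complex rational best approximation of type $(m,n)$ in the uniform norm on the unit disk, for functions in the disk algebra with real Taylor coefficients. We show that the ratio of the real to the complex error is bounded if and only if $n\le m+3$, and that it is bounded by an absolute constant for $n\le m+2$. This decides, for every type, a question which goes back to Gutknecht and Trefethen (1983). The method also applies to functions in the disk algebra that have modulus one on the imaginary diameter, such as $\ee^{\omega z}$ for real $\omega$. For these, unitary approximants of degree $n$ attain the best relative error on the disk up to an absolute constant, provided that this error is below an absolute threshold.
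\end{abstract}

\section{Introduction}

Let $\D$ be the open unit disk, $\T$ its boundary, and $A$ the algebra of functions that are analytic in $\D$ and continuous on $\overline\D$, with the norm $\|g\|:=\max_{|z|\le1}|g(z)|$. We approximate by functions in
\[
\cR_{m,n}:=\{p/q~|~\deg p\le m,\ \deg q\le n,\ q\text{ has no zeros in }\overline\D\},\qquad \cR_n:=\cR_{n,n},
\]
and ask how much accuracy is lost when the approximant has to share a symmetry of the target.

The first symmetry is that of real coefficients. We write $g^*(z):=\overline{g(\bar z)}$ and call $g$ \emph{real} if $g=g^*$. For real $f\in A$ let
\[
E^c_{m,n}(f):=\inf_{r\in\cR_{m,n}}\|f-r\|,\qquad
E^r_{m,n}(f):=\inf_{s\in\cR_{m,n},\ s=s^*}\|f-s\|,\qquad
\gamma_{m,n}:=\inf_f\frac{E^c_{m,n}(f)}{E^r_{m,n}(f)},
\]
where the last infimum is over real $f\in A$ with $E^r_{m,n}(f)>0$. Averaging $r$ and $r^*$ produces a real approximant, but it doubles the number of poles. Thus $\gamma_{m,n}$ may well be smaller than one.

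The second symmetry is unitarity. A rational function is \emph{unitary} if it has modulus one on the imaginary axis. For $f\in A$ with $|f|=1$ on $\ii[-1,1]$, reflection shows that $f$ has no zeros in $\overline\D$, and we consider the relative errors
\[
\mathcal E^c_n(f):=\inf_{r\in\cR_n}\|r/f-1\|,\qquad
\mathcal E^u_n(f):=\inf_{s\in\cR_n,\ s\text{ unitary}}\|s/f-1\|.
\]

\smallskip
Both restrictions have been studied on an interval. After Saff and Varga~\cite{SV78} had shown that complex approximants to real functions can beat real ones, all interval analogues of $\gamma_{m,n}$ with $n\geq1$ were determined. They equal $1/2$ for $n\le m+1$ by Levin~\cite{Le86}, $1/3$ for $n=m+2$ by Ruttan and Varga~\cite{RV89}, and $0$ for $n\ge m+3$ by Trefethen and Gutknecht~\cite{TG83}. Jawecki and Singh~\cite{JS23} characterized unitary best approximation to $\ee^{\omega z}$ on $\ii[-1,1]$ by an equioscillating phase error. Jawecki~\cite{Ja24} then adapted Levin's argument to prove that unitarity costs at most a factor of two for this problem. The lower bounds in these works rest on the equioscillation of the restricted best approximant.

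On the disk no such characterization is available, and real best approximants need not even be unique~\cite{GT83a}. Gutknecht and Trefethen showed that complex approximants can be strictly better there as well, and they raised the question of when $\gamma_{m,n}$ vanishes~\cite{GT83a,GT83b,TG83}. As far as we know, the only cases with $n\ge1$ that had been decided are theirs, namely $\gamma_{0,1}>0$ and $\gamma_{0,n}=0$ for $n\ge4$. The theory of Hankel operators~\cite{AAK71,Gl84} solves a related problem in a weaker norm, but the standard passage to the uniform norm loses a factor that grows with the degree.

\smallskip
We prove that $\gamma_{m,n}>0$ exactly when $n\le m+3$, with a lower bound independent of $m$ and $n$ when $n\le m+2$ (Theorem~\ref{thm:real}). We also prove that $\mathcal E^u_n(f)\le C\mathcal E^c_n(f)$ with an absolute constant whenever $\mathcal E^c_n(f)$ is below an absolute threshold (Theorem~\ref{thm:unitary}), which is a counterpart of the result of~\cite{Ja24} on the disk. The idea is to make the real part of the error equioscillate on one half of the circle, and to ignore the imaginary part. A count of solutions then shows that the imaginary part is automatically bounded, up to a term that the unused poles can remove.

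\section{Main results}

\begin{theorem}\label{thm:real}
Let $m,n\ge0$.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $C$ such that, for $n\le m+2$ and every real $f\in A$,
\[
E^c_{m,n}(f)\le E^r_{m,n}(f)\le C\,E^c_{m,n}(f).
\]
\item For $n=m+3$ the same holds with a constant that depends only on $n$.
\item For $n\ge m+4$ we have $\gamma_{m,n}=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Section~\ref{sec:diag} treats $n\le m$, and Section~\ref{sec:sub} treats $m<n\le m+3$. Part~(iii) is Example~\ref{ex:zero}.
\end{proof}

\begin{theorem}\label{thm:unitary}
There are absolute constants $\varepsilon_0>0$ and $C$ with the following property. If $f\in A$ has modulus one on $\ii[-1,1]$ and $\mathcal E^c_n(f)\le\varepsilon_0$, then
\[
\mathcal E^c_n(f)\le\mathcal E^u_n(f)\le C\,\mathcal E^c_n(f).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:unitary}.
\end{proof}

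We do not determine the best constants, and we leave open whether the dependence on $n$ in Theorem~\ref{thm:real}(ii) is necessary.

\begin{remark}\label{rmk:reform}
For real $f$ we have $\|r-r^*\|\le2\|f-r\|$. Hence parts (i) and (ii) of Theorem~\ref{thm:real} follow from the statement that
\begin{equation}\label{eq:goal}
\text{for every $r\in\cR_{m,n}$ there is a real $s\in\cR_{m,n}$ with } \|r-s\|\le C\|r-r^*\|,
\end{equation}
and this is what we prove. It also covers real $f\in H^\infty$. For $m=n$ a Cayley transform carries it to the half-plane. Thus, in $H^\infty$ model reduction of a stable real system with one input and one output, complex models improve on real models of the same order by at most an absolute factor.
\end{remark}

\begin{remark}
For $f(z)=\ee^{\omega z}$ with real $\omega$, the relative error on the disk controls the backward error of a time step. Indeed, if $X$ is a matrix of spectral norm at most one and $\|s/f-1\|<1$, then von Neumann's inequality gives $s(X)=\exp(\omega X+Y)$ with $\|Y\|_2\le\|\log(s/f)\|$. Unitary functions preserve indefinite Hermitian and symplectic forms as well as norms, cf.~\cite{HLW06}. For the corresponding non-normal generators the spectrum need not be imaginary, and bounds on an interval do not suffice.
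\end{remark}

The following example extends the one for $m=0$ in~\cite{GT83b,TG83}.

\begin{example}\label{ex:zero}
Let $n\ge m+4$ and $0<\delta<1$. Put $g(\zeta)=(\zeta+1)^{-m-1}\prod_{j=1}^m(\zeta-j)$ and
\[
h_\delta(z)=g\Big(\frac{1-z}{\delta}\Big)\frac{2}{1+\delta+z},\qquad
\theta_\delta(z)=\Big(\frac{1-\ii y}{z-\ii y}\Big)^2,\qquad y=1+\delta^{1/4}.
\]
Then $f_\delta=zh_\delta$ is real and $r_\delta=\theta_\delta h_\delta\in\cR_{m,m+4}$. On $\overline\D$ we have $|h_\delta|\le C_m\min(1,\delta/|1-z^2|)$ and $|\theta_\delta|\le5\delta^{-1/2}$. Since $\theta_\delta(\pm1)\to\pm1$ as $\delta\to0$, the difference $\theta_\delta-z$ tends to zero uniformly where $|1-z^2|\le\delta^{1/4}$. Elsewhere $|h_\delta|\le C_m\delta^{3/4}$. Therefore $\|f_\delta-r_\delta\|\to0$.

On the other hand, $f_\delta(1-\delta(j+\frac12))\to g(j+\frac12)$ for $j=0,\dots,m$, and $f_\delta(-1)\to-1$. These $m+2$ limits are nonzero and alternate in sign. A real function in $\cR_{m,n}$ changes sign at most $m$ times on $[-1,1]$. Hence $E^r_{m,n}(f_\delta)$ stays away from zero, and $\gamma_{m,n}=0$.
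\end{example}

\section{Proof of Theorem~\ref{thm:real} for $n\le m$}\label{sec:diag}

Proposition~\ref{prop:snake} supplies an approximant whose error has an equioscillating real part. Proposition~\ref{prop:conj}, which is the main step, controls the imaginary part of such an error. Proposition~\ref{prop:jackson} turns this control into a rational correction. The three are combined at the end of the section.

From now on $C$ denotes absolute constants that may change from line to line. We write $\T_+$ for the closed upper semicircle and $\Var$ for total variation. The \emph{exterior} is the set $\{|z|>1\}\cup\{\infty\}$, and zeros and poles are counted with multiplicity. For $g\in L^\infty(\T)$ with Fourier coefficients $\hat g(j)$, the Hankel matrix $\Gamma_g=(\hat g(i+j+1))_{i,j\ge0}$ satisfies $\|\Gamma_g\|\le\sup_\T|g|$. Its singular values are $\sigma_1(g)\ge\sigma_2(g)\ge\dots$. We use the following known results.
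\begin{itemize}
\item[(K)] If $g$ is rational without poles on $\T$, the rank of $\Gamma_g$ is the number of poles of $g$ in the exterior (Kronecker, see~\cite{Pel03}).
\item[(N)] For $g\in\cR_M$ there is $g_1\in\cR_M$ with $|g-\overline{g_1}|\le\|\Gamma_g\|$ on $\T$ (Nehari's theorem for rational symbols, see~\cite{AAK71,Gl84}).
\item[(G)] For rational $g\in A$ and $k\ge0$ we have $\dist(g,\cR_k)\le2\sum_{j>k}\sigma_j(g)$~\cite{Gl84}.
\item[(P)] If $g\in A$ and $g'\in H^1$, then $\dist(g,\cR_M)\le C\|g'\|_{H^1}/(M+1)$ for all $M\ge0$ (Pekarskii~\cite{Pe87}).
\end{itemize}

The first proposition is a rational version of Karlin's oscillation theorem~\cite{Ka63}. Its case~(b) concerns phase errors as in~\cite{JS23} and is needed in Section~\ref{sec:unitary}.

\begin{proposition}\label{prop:snake}
Let $\phi$ be real and continuous on $[-1,1]$, let $t>0$, and let $d\ge0$ be an integer. To real polynomials $P,Q$ associate real functions $U,V$ in one of two ways:
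\[
\text{\rm(a)}\quad V=Q,\ \ U=P-\phi Q;\qquad\qquad
\text{\rm(b)}\quad V+\ii U=(Q+\ii P)\ee^{-\ii\phi},\ \text{ where } d=0.
\]
In either case there are $k\ge0$ and $P,Q$ with $\deg P\le k+d$ and $\deg Q\le k$ such that $V>0$ and $|U/V|\le t$ on $[-1,1]$, and $U/V$ takes the values $\pm t$ alternately at $2k+d+1$ points.
\end{proposition}
\begin{proof}
The pairs $(P,Q)$ of these degrees with $|U|\le tV$ form a closed convex cone $\mathcal C_k$ that contains no line. By the Weierstrass theorem there is a smallest $k$ with $\mathcal C_k\ne\{0\}$. Fix this $k$, and let $(P,Q)\in\mathcal C_k$ be nonzero.

Dividing by the greatest common divisor gives a pair $(P_1,Q_1)$ with $|U_1|\le t|V_1|$. Since $U_1$ and $V_1$ have no common zero, $V_1$ has no zero on $[-1,1]$, so that $(P_1,Q_1)$ or its negative lies in the cone. The minimality of $k$ now shows that $P,Q$ are coprime, that $V>0$, and that $\deg P=k+d$ or $\deg Q=k$. Consequently the map $(\dot P,\dot Q)\mapsto Q\dot P-P\dot Q$, on pairs of the admissible degrees, has a one-dimensional kernel. It is therefore onto the real polynomials of degree $\le2k+d$.

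By coprimality, the map $(P,Q)\mapsto(Q(2),P(2))$ does not vanish on $\mathcal C_k\setminus\{0\}$. Its image is thus a closed convex cone in the plane that contains no line. Choose a nonzero $(P,Q)$ that is mapped to the last ray of this cone in the counterclockwise direction.

Suppose that $U/V$ has at most $2k+d$ alternation points at the level $t$. Then there is a polynomial $Y$ of degree $\le2k+d$ with $Y(2)>0$ whose sign is opposite to that of $U/V$ wherever $|U/V|=t$. To obtain it, place one zero between consecutive groups of extremal points of equal sign, and multiply by $3/2-x$ if necessary. If there are no extremal points, take $Y=1$. Solve $Q\dot P-P\dot Q=Y$. In both cases (a) and (b), the derivative of $U/V$ in the direction $(\dot P,\dot Q)$ is $Y/V^2$. Hence a small step in this direction stays in $\mathcal C_k$. Since $Y(2)>0$, it turns $(Q(2),P(2))$ counterclockwise, a contradiction.
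\end{proof}

A bounded real part does not in general imply a bounded imaginary part. The next result shows that it does for an almost real function whose real part is rational and equioscillates as often as the degree allows. It also measures the effect of missing alternations.

\begin{proposition}\label{prop:conj}
Let $0\le\tau\le1/4$ and $\kappa(x)=\tau^{-1}\arctan(\tau x)$, with $\kappa(x)=x$ for $\tau=0$. Let $u$ be analytic on a neighbourhood of $\overline\D$ with $\|u-u^*\|\le1/4$. Suppose that $\Re u=\kappa(R)$ on $\T$, where $R$ is a rational function of degree $\le D$ that is real and finite on $\T$. Suppose further that $|R|\le1$ on $\T_+$, and that $R$ takes the values $\pm1$ alternately at $L+1$ points of $\T_+$.

Then $N:=D-2L\ge0$, and there is a continuous real function $b$ on $\T$ with
\[
|u-\ii b|\le C\ \text{ on }\T,\qquad \Var b\le CN.
\]
\end{proposition}
\begin{proof}
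The assumption on $u-u^*$ gives $|\Im u|\le1/8$ on $[-1,1]$ and
\begin{equation}\label{eq:mirror}
|\Re u(\bar z)-\Re u(z)|\le\tfrac14,\qquad|\Im u(\bar z)+\Im u(z)|\le\tfrac14,\qquad z\in\T.
\end{equation}
In particular $|\Re u|\le5/4$ on $\overline\D$. If $R$ is constant, then $L=0$, $u$ is constant, and we take $b=0$. Assume that $R$ is not constant. Since $\kappa(1)>3/4$ and $|\kappa(x)|\le|x|$, the values of $R$ at the conjugates of the alternation points alternate in sign and exceed $1/2$ in modulus. Hence
\begin{equation}\label{eq:lower}
\text{for $|x|\le\tfrac12$, the equation $R=x$ has at least $L$ solutions on the open lower semicircle.}
\end{equation}

We pass to the coordinate $w=\xi+\ii\eta$ given by $z=\tanh(\ii\pi/4-w/2)$, and keep the names $u$ and $R$. The strip $|\eta|<\pi$ corresponds conformally to the sphere without the closed lower semicircle. The strip $0<\eta<\pi$ corresponds to $\D$, the line $\eta=0$ to the open upper semicircle, and the line $\eta=\pi/2$ to $(-1,1)$. Denote the alternation points by $-\infty\le\xi_0<\dots<\xi_L\le\infty$.

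For $x\in(-1,1)$, let $Z_x$ be the counting measure of the solutions of $R(w)=x$ in $|\eta|<\pi$. Let $P_x$ count only the smallest solution in each of the $L$ intervals $(\xi_{i-1},\xi_i)$, and put $X_x=Z_x-P_x\ge0$. By~\eqref{eq:lower},
\begin{equation}\label{eq:Xmass}
X_x\text{ has total mass at most }N\quad\text{for }|x|\le\tfrac12 .
\end{equation}
This shows that $N\ge0$. If $\nu$ is a signed measure on $(-1,1)$ with total mass zero and $G_\nu(\zeta)=\int\log|\zeta-x|\dd\nu(x)$, then the contributions of the poles of $R$ cancel, and in the sense of distributions
\begin{equation}\label{eq:lap}
\Delta(G_\nu\circ R)=2\pi\int Z_x\dd\nu(x).
\end{equation}

\emph{Step 1: counting solutions for $x$ near $\pm1$.} We extend~\eqref{eq:Xmass}, in a local form, to all of $(-1,1)$. The argument is the one behind the first main theorem of value distribution theory. Let $\dd\lambda=\dd x/(\pi\sqrt{1-x^2})$, and let $\lambda_0$ be Lebesgue measure on $[-\frac12,\frac12]$. Fix a smooth $\chi$ with $0\le\chi\le1$ that equals one for $|w|\le2$ and vanishes for $|w|\ge3$. Put $\chi_j=\chi(\cdot-j)$ for $j\in\mathbb Z$.

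The potential $G_{\lambda-\lambda_0}$ is bounded on the sphere, so~\eqref{eq:lap} gives $|\int Z_x(\chi_j)\dd(\lambda-\lambda_0)(x)|\le C$. Since each $P_x$ has exactly one point in each interval $(\xi_{i-1},\xi_i)$, we also have $|P_x(\chi_j)-P_{x'}(\chi_j)|\le\Var_\R\chi$ for all $x,x'$. Subtracting and using~\eqref{eq:Xmass}, we find
\begin{equation}\label{eq:Nj}
\int X_x(\chi_j)\dd\lambda(x)\le C+N_j,\qquad N_j:=\int X_x(\chi_j)\dd\lambda_0(x),\qquad\sum_jN_j\le7N .
\end{equation}

\emph{Step 2: the variation of $\Im u$.} Expand the odd function $\kappa$ in Chebyshev polynomials, $\kappa=\sum_{l\ge1}c_lT_l$. As $\kappa$ is analytic and uniformly bounded for $|x|\le2$, we have $\sum l|c_l|\le C$. Put $\rho=-\sum lc_lT_l$, so that $|\rho|\le C$ on $[-1,1]$ and $\int\rho\dd\lambda=0$. The classical formula for the potential of $T_l\dd\lambda$ gives
\[
H(\zeta):=G_{\rho\lambda}(\zeta)=\Re\sum_{l\ge1}c_l\big(\zeta-\sqrt{\zeta^2-1}\big)^l,
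\]
where the bracket has modulus at most one. Thus $H$ is continuous on the sphere, $|H|\le C$, and $H=\kappa$ on $[-1,1]$. On both sides of $(-1,1)$, its derivative in the normal direction away from the interval is $\rho(x)/\sqrt{1-x^2}$.

The function $W=\Re u-H\circ R$ is continuous for $0\le\eta<\pi$, is bounded by $C$, and vanishes for $\eta=0$. Let $\Omega_j$ be the half-disk $|w-j|<2$, $\eta>0$. Since $P_x$ is carried by $\R$, equations~\eqref{eq:lap} and~\eqref{eq:Nj} show that $\Delta W$ has total variation at most $C(1+N_j)$ in $\Omega_j$.

Split $W$ in $\Omega_j$ into the harmonic function with the same boundary values and a Green potential. By reflection, the gradient of the harmonic part is at most $C$ on $[j,j+1]$. Near a real point with $R'\ne0$, the function $R$ takes no real values off the real axis, so $\Delta W=0$ there for $\eta>0$. At such points, which are all but finitely many, the normal derivative of the Green potential is, up to sign, the integral of the Poisson kernel of $\Omega_j$ against $\Delta W$. This kernel has integral one over the boundary. Therefore
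\begin{equation}\label{eq:normal}
\int_j^{j+1}|\partial_\eta W(\xi)|\dd\xi\le C(1+N_j).
\end{equation}
At the same points $|R|<1$, and the Cauchy--Riemann equations give
\[
\partial_\eta W=-\partial_\xi\Im u-\frac{|R'|\,\rho(R)}{\sqrt{1-R^2}} .
\]
By the substitution $x=R(\xi)$, the last fraction is the density of the measure $\pi\int Z_x|_\R\,\rho(x)\dd\lambda(x)$. We split $Z_x=P_x+X_x$ and define
\[
p(\xi):=\pi\int P_x\big((-\infty,\xi]\big)\rho(x)\dd\lambda(x),\qquad b_0:=\Im u+p\quad\text{on }\R .
\]
Then $p$ is continuous, and
\[
\mathrm{d}b_0=-\partial_\eta W\dd\xi-\pi\int X_x|_\R\,\rho(x)\dd\lambda(x).
\]
Hence~\eqref{eq:Nj} and~\eqref{eq:normal} yield
\begin{equation}\label{eq:varb0}
\Var_{[j,j+1]}b_0\le C(1+N_j).
\end{equation}
For fixed $\xi$, the integer $P_x((-\infty,\xi])$ varies by at most one as $x$ varies. Because $\int\rho\dd\lambda=0$, it follows that $|p|\le C$.

\emph{Step 3: summing over $j$.} Let $\mu_j$ be the harmonic measure of the strip $0<\eta<\pi$ at $w_j=j+\ii\pi/2$. Since $(u-u(w_j))^2$ has mean zero with respect to $\mu_j$,
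\[
\int(\Im u-\Im u(w_j))^2\dd\mu_j=\int(\Re u-\Re u(w_j))^2\dd\mu_j\le(5/4)^2 .
\]
Here $|\Im u(w_j)|\le1/8$, and $\mu_j([j,j+1])$ is a positive absolute constant. So $[j,j+1]$ contains a point where $|\Im u|\le C$. By~\eqref{eq:varb0} there is an absolute constant $C_1$ such that $|b_0|\le C_1(1+N_j)$ on $[j,j+1]$. Put
\[
b:=\operatorname{sgn}(b_0)\max(|b_0|-2C_1,0).
\]
Then $|\Im u-b|\le C$ on $\R$. On $[j,j+1]$ the function $b$ vanishes if $N_j\le1$, and it has variation at most $CN_j$ otherwise. Thus $b$ has compact support and $\Var b\le CN$. We return to the variable $z$ and extend $b$ to $\T$ by $b(\bar z)=-b(z)$. The assertion follows from~\eqref{eq:mirror}.
\end{proof}

The next proposition reduces the approximation of such a function $u$ to Pekarskii's theorem. We use standard facts on BMO and atoms, see~\cite{Ga81}.

\begin{proposition}\label{prop:jackson}
Let $u\in A$, and let $b$ be a continuous real function of bounded variation with $|u-\ii b|\le K$ on $\T$, where $K>0$. Then
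\[
\dist(u,\cR_M)\le C\Big(K+\frac{\Var b}{M+1}\Big),\qquad M\ge0 .
\]
\end{proposition}
\begin{proof}
We may assume that $K=1$. Up to a constant, $\Im u$ is the conjugate function of the bounded function $\Re u$. Hence the mean oscillation of $b$ on every arc is at most an absolute constant, which we write as $h/4$. By Banach's indicatrix formula we can choose levels $t_l\in(2lh,(2l+1)h)$, $l\in\mathbb Z$, such that the numbers $n_l$ of solutions of $b=t_l$ satisfy $\sum n_l\le\Var b/h$.

We construct functions $0\le\phi_l\le1$ that equal one on $E_l=\{b>t_{l+1}\}$ and zero on $F_l=\{b<t_l\}$. If one of the two sets is empty, we take a constant. Otherwise they consist of at most $n_l+n_{l+1}$ arcs in total. Any two of these arcs $I\subset E_l$ and $J\subset F_l$ satisfy
\begin{equation}\label{eq:sep}
\dist(I,J)\ge\min(|I|,|J|).
\end{equation}
Indeed, otherwise some arc would have at least a third of its length in each of $E_l$ and $F_l$, and the mean oscillation of $b$ on it would be at least $h/3$.

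Let $\psi_I=\max(0,1-\dist(\cdot,I)/|I|)$. Start with $\phi_l=0$ and go through the arcs in order of decreasing length. Replace $\phi_l$ by $\max(\phi_l,\psi_I)$ if $I\subset E_l$, and by $\min(\phi_l,1-\psi_I)$ if $I\subset F_l$. By~\eqref{eq:sep}, a step does not change the values on earlier arcs. Before and after the step for $I$, the function has Lipschitz constant at most $1/|I|$, and the increment is supported in the concentric arc of length $\min(3|I|,2\pi)$. The derivative of the increment is therefore a bounded multiple of an $H^1$ atom. It follows that $\phi_l=\Re g_l$ with $g_l\in A$ and $\|g_l'\|_{H^1}\le C(n_l+n_{l+1})$.

Take $l_0$ with $t_{l_0}<\min b$, and let $g=t_{l_0}+\sum_{l\ge l_0}(t_{l+1}-t_l)g_l$, which is a finite sum. Where $t_l<b<t_{l+1}$ we have $t_l\le\Re g\le t_{l+1}$. Thus $|b-\Re g|\le3h$ on $\T$, and $\|g'\|_{H^1}\le C\Var b$. By (P) there is $g_0\in\cR_{\lfloor M/2\rfloor}$ with
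\[
\big|u-\tfrac\ii2g_0-\tfrac\ii2\overline{g_0}\big|\le\varepsilon:=C\Big(1+\frac{\Var b}{M+1}\Big)\quad\text{on }\T .
\]
The complex conjugate of the function on the left has the same Hankel matrix as $\ii g_0/2$, so $\|\Gamma_{g_0/2}\|\le\varepsilon$. By (N) there is $\tilde g\in\cR_{\lfloor M/2\rfloor}$ with $|\frac12\overline{g_0}-\tilde g|\le\varepsilon$ on $\T$. Then $\frac\ii2g_0+\ii\tilde g\in\cR_M$ is within $2\varepsilon$ of $u$.
\end{proof}

The real part of a real rational function on $\T$ is a rational function of $\cos\theta$, a fact that has also been used in model reduction~\cite{Me03}. It lets us apply Proposition~\ref{prop:snake} on the disk.

\begin{proof}[Proof of Theorem~\ref{thm:real} for $n\le m$]
We prove~\eqref{eq:goal}. Let $d=m-n$ and $r\in\cR_{m,n}$. If $r$ is real there is nothing to show, so by scaling we may assume that $\|r-r^*\|=1/4$. Apply Proposition~\ref{prop:snake}(a) with $t=1$ and
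\[
\phi(\cos\theta)=\Re r(\ee^{\ii\theta}),\qquad0\le\theta\le\pi .
\]
We obtain $k$ and a real rational function $S=P/Q$ without poles in $[-1,1]$. The function $S((z+1/z)/2)$ is invariant under $z\mapsto1/z$. Collecting its principal parts in the exterior, we write it as $(s(z)+s(1/z))/2$ with a real $s\in\cR_{k+d,k}$. Then $\Re s(\ee^{\ii\theta})=S(\cos\theta)$.

Let $u=s-r$. This function has degree at most $n+k+d$, and $\|u-u^*\|=1/4$. On $\T$ its real part is $R(z)=(u(z)+u^*(1/z))/2$. Proposition~\ref{prop:conj} applies with
\[
\tau=0,\qquad D=2(n+k+d),\qquad L=2k+d,\qquad N=2(n-k).
\]
In particular $k\le n$. Let $M=\lfloor(n-k)/2\rfloor$, so that $N\le4(M+1)$. Propositions~\ref{prop:conj} and~\ref{prop:jackson} give $g\in\cR_M$ with $\|u-g\|\le C$. The function $\tilde s=s-(g+g^*)/2$ is real and lies in $\cR_{k+d+2M,k+2M}\subset\cR_{m,n}$. Finally,
\[
\tilde s-r=\tfrac12(u-g)+\tfrac12(u-g)^*+\tfrac12(u-u^*)
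\]
has norm at most $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unitary}}\label{sec:unitary}

After a rotation of the variable, $f$ has modulus one on $[-1,1]$, and we seek approximants of modulus one on $\R$. We work with logarithms, that is, with the classes
\[
\cL_n:=\{\alpha\in A~|~\ee^{\ii\alpha}\in\cR_n\}.
\]
They are invariant under $\alpha\mapsto-\alpha$ and $\alpha\mapsto\alpha^*$, and $\cL_k+\cL_l\subset\cL_{k+l}$. If $\alpha\in\cL_n$ is real, then $\ee^{\ii\alpha}$ has modulus one on $\R$. The following proposition converts the additive correction of the previous section into a multiplicative one.

\begin{proposition}\label{prop:mult}
There is an absolute constant $\varepsilon_1>0$ such that $g\in\cR_M$ and $\|\Gamma_g\|\le\varepsilon\le\varepsilon_1$ imply $\dist(g,\cL_{2M})\le\varepsilon$.
\end{proposition}
\begin{proof}
We use induction on $M$. The case $M=0$ is trivial. Let $M\ge1$ and $\varepsilon_1\le1/2$. By (N) there is a rational function $\chi$ with $|\chi|\le\varepsilon$ on $\T$ such that $\chi-g$ is analytic in the exterior. The function $1+\ii\chi$ has winding number zero on $\T$. It therefore has equally many zeros and poles in the exterior, and at most $M$ of each. Choose $\alpha\in\cL_M$ such that $\ee^{\ii\alpha}$ has exactly these zeros and poles. Then $\log(1+\ii\chi)-\ii\alpha$ extends analytically from $\T$ to the exterior.

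Consequently $v=g-\alpha$ has the same Hankel matrix as
\[
\chi+\ii\log(1+\ii\chi)=\sum_{j\ge2}c_j\chi^j,\qquad|c_j|=1/j .
\]
By (K), $\Gamma_{\chi^j}$ has rank at most $jM$, and its norm is at most $\varepsilon^j$. So $\|\Gamma_v\|\le\varepsilon^2$ and $\sum_j\sigma_j(v)\le2M\varepsilon^2$. We have $v'(z)=\sum_{i,j\ge0}\hat v(i+j+1)z^{i+j}$. A singular value decomposition of $\Gamma_v$ thus writes $v'$ as $\sum_j\sigma_j(v)a_jb_j$ with unit vectors $a_j,b_j\in H^2$, and $\|v'\|_{H^1}\le2M\varepsilon^2$.

By (P) there is $\tilde g\in\cR_{\lfloor M/2\rfloor}$ with $\|v-\tilde g\|\le C\varepsilon^2$, and then $\|\Gamma_{\tilde g}\|\le(C+1)\varepsilon^2$. For small $\varepsilon_1$ both bounds are at most $\varepsilon/2$. The induction hypothesis gives $\dist(\tilde g,\cL_M)\le\varepsilon/2$. Since $g=\alpha+(v-\tilde g)+\tilde g$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
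Write $f=\ee^{\ii F}$ with a real $F\in A$. Let $r\in\cR_n$ and $\|r/f-1\|=\varepsilon\le2\varepsilon_0\le1/2$. Then $r=\ee^{\ii\alpha}$ with $\alpha\in\cL_n$ and $\|\alpha-F\|\le2\varepsilon$. Put $\tau=4\|\alpha-\alpha^*\|\le16\varepsilon$. It suffices to find a real element of $\cL_n$ within $C\tau$ of $\alpha$, provided that $\tau\le1/4$ is sufficiently small. We may assume that $\tau>0$.

Apply Proposition~\ref{prop:snake}(b) with $t=\tau$ and $\phi(\cos\theta)=\Re\alpha(\ee^{\ii\theta})$ for $0\le\theta\le\pi$. The polynomial $Q+\ii P$ has degree at most $k$ and no zeros in $[-1,1]$. Hence
\[
(Q+\ii P)\Big(\frac{z+1/z}2\Big)=c\prod_j(1-a_jz)(1-a_j/z),\qquad|a_j|<1,
\]
with at most $k$ values of $j$. The function
\[
\beta(z)=\arg c-\ii\sum_j\big(\log(1-a_jz)-\log(1-\bar a_jz)\big)
\]
is a real element of $\cL_k$, and $\Re\beta(\ee^{\ii\theta})$ is a continuous argument of $(Q+\ii P)(\cos\theta)$. With a suitable choice of $\arg c$ we therefore have $\Re(\beta-\alpha)=\arctan(U/V)$ on $\T_+$.

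Let $u=(\beta-\alpha)/\tau$. Then $\|u-u^*\|=1/4$, and $|\Re u|\le5/4$ on $\T$ by~\eqref{eq:mirror}. The function $R=\tau^{-1}\tan(\tau\Re u)$ on $\T$ is a M\"obius transform of $\ee^{\ii\tau u}/\overline{\ee^{\ii\tau u}}$, and so it is rational of degree at most $2(n+k)$. On $\T_+$ it equals $U/(\tau V)$. Proposition~\ref{prop:conj} applies with $D=2(n+k)$ and $L=2k$. It gives $k\le n$ and $N=2(n-k)$.

With $M=\lfloor(n-k)/4\rfloor$, Proposition~\ref{prop:jackson} yields $g\in\cR_M$ with $\|u-g\|\le C$. Since $\Gamma_u=\Gamma_{u+\bar u}$ has norm at most $5/2$, we have $\|\Gamma_g\|\le C$. For small $\tau$, Proposition~\ref{prop:mult} gives $\beta_1\in\cL_{2M}$ with $\|\tau g/2-\beta_1\|\le C\tau$. Then $\beta-\beta_1-\beta_1^*$ is a real element of $\cL_{k+4M}\subset\cL_n$, and
\[
\|\beta-\beta_1-\beta_1^*-\alpha\|\le2\|\tau u/2-\beta_1\|+\tfrac\tau2\|u-u^*\|\le C\tau .\qedhere
\]
\end{proof}

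\section{Proof of Theorem~\ref{thm:real} for $m<n\le m+3$}\label{sec:sub}

Let $d=n-m\in\{1,2,3\}$. Multiplication by $z^d$ is an isometry from $\cR_{m,n}$ onto the functions in $\cR_n$ that vanish to order $d$ at the origin. Throughout this section, let $r\in\cR_n$ be such a function, scaled so that $\|r-r^*\|=1$. To prove~\eqref{eq:goal}, we need a real function in $\cR_n$ at bounded distance from $r$ whose Taylor coefficients of orders $1,\dots,d-1$ vanish. Its value at the origin is then bounded and can be subtracted. For $d=1$ this has been achieved in Section~\ref{sec:diag}.

Combining (G) with~\eqref{eq:goal} for type $(k,k)$, we find an absolute constant $C_0$ and real functions $s_k\in\cR_k$ with
\begin{equation}\label{eq:sk}
\|r-s_k\|\le C_0\Big(1+\sum_{j>k}\sigma_j(r)\Big),\qquad0\le k\le n .
\end{equation}
If $\sigma_{n-d+2}(r)$ is bounded, we can use $s_{n-d+1}$ and subtract a Taylor polynomial. Otherwise we adjust the existing poles and residues.

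For a rational $g\in A$ of exact degree $k$, we call the poles $a_1,\dots,a_k\in\D$ of $g(1/z)$ the \emph{nodes} of $g$. We put $B_g(z)=\prod_j(z-a_j)/(1-\bar a_jz)$. Identifying sequences with functions in $H^2$, the kernel of $\Gamma_g$ is $B_gH^2$.

\begin{proposition}\label{prop:nodes}
Let $g,h\in A$ be rational, and let $g$ have exact degree $k\ge1$. Then
\[
\dist(B_h,B_gH^\infty)\le\|g-h\|/\sigma_k(g),
\]
and in particular $|B_h(a)|\le\|g-h\|/\sigma_k(g)$ at every node $a$ of $g$. If $k\ge2$, all nodes of $g$ with at most one exception, counted with multiplicity, satisfy $|B_h(a)|^2\le\|g-h\|/\sigma_{k-1}(g)$.
\end{proposition}
\begin{proof}
Let $T$ be multiplication by $B_h$ on the $k$-dimensional space $H^2/B_gH^2$. It is a contraction with eigenvalues $B_h(a_j)$, and its norm is $\dist(B_h,B_gH^\infty)$ by Sarason's theorem~\cite{Sa67}. Since $\Gamma_h$ vanishes on $B_hH^2$, we have $\|\Gamma_gT\|\le\|g-h\|$. Hence the two largest singular values of $T$ are at most $\|g-h\|/\sigma_k(g)$ and $\|g-h\|/\sigma_{k-1}(g)$. By Weyl's inequality, the product of the two largest moduli of eigenvalues is at most the product of these singular values. Together with $\|T\|\le1$, this gives the last claim.
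\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real} for $n=m+2$]
If $\sigma_n(r)\le9C_0$, we take $s_{n-1}-s_{n-1}'(0)z$. Otherwise let $s=s_n$, so that $\|r-s\|\le C_0$ and $\dist(B_s,B_rH^\infty)<1/9$. Then $|B_s|\le\frac19+\frac{10}9|B_r|$ in $\D$, and so $|B_s|\le1/2$ where $|B_r|\le1/4$. The maximum principle gives $|B_s|^2\le|B_r|$ where $|B_r|>1/4$. With $\Theta=B_rB_s$ and $b=\Theta(0)$, it follows that
\[
1-|b|^2\le2(1-|B_r(0)|)+(1-|B_s(0)|^2)\le4(1-|B_s(0)|^2).
\]
Let $u=s-r$. The function $\Theta(z)u(1/z)$ is analytic in $\D$. Expanding $|\Theta-b|^2=1+|b|^2-\bar b\Theta-b\overline\Theta$ on $\T$, we obtain
\[
\frac1{2\pi\ii}\int_\T u(1/z)\,|\Theta(z)-b|^2\dd z=u'(0)-b\,\overline{\Theta'(0)}\,u(0).
\]
The mean of $|\Theta-b|^2$ is $1-|b|^2$, and $|\Theta'(0)|\le1-|b|^2$ by the Schwarz--Pick lemma. Therefore
\[
|s'(0)|=|u'(0)|\le2C_0(1-|b|^2)\le8C_0(1-|B_s(0)|^2).
\]
As $s$ is real, $B_s$ is real and its finite poles are those of $s$. The function
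\[
v(z)=\frac{z\,(1-B_s(0)B_s(z))}{1-B_s(0)^2}
\]
is real and has $v'(0)=1$. It is finite at infinity unless $B_s(0)=0$, in which case $v=z$ and $s$ has a pole at infinity. So $s-s'(0)v$ is a real element of $\cR_n$ whose derivative vanishes at the origin. Its distance from $r$ is at most $17C_0$.
\end{proof}

It remains to treat $d=3$, where constants $C_n$ may depend on $n$. Put $\Lambda g=(\hat g(1),\hat g(2))\in\mathbb C^2$. Distances between nodes are hyperbolic, normalized so that the pseudo-hyperbolic distance is their hyperbolic tangent. If $h$ has degree $\le n$ and $|B_h(a)|\le(\tanh1)^n$, then $a$ is within distance $1$ of a node of $h$. If $u$ has degree $\le2n$, the maximum principle for $B_u(z)u(1/z)$ gives
\begin{equation}\label{eq:far}
|u(1/z)|\le C_n\|u\|\quad\text{for $z\in\D$ at distance $\ge1$ from all nodes of $u$.}
\end{equation}

\begin{proposition}\label{prop:moments}
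There is a constant $C_n^*$ with the following property. Let $s\in A$ be a real rational function of exact degree $k$, where $1\le k\le n$. Let $u\in\cR_{2n}$ have all its nodes within distance $3$ of nodes of $s$, and suppose that $\sigma_k(s)\ge C_n^*\|u\|$. Then there is a real $t\in\cR_k$ with $\Lambda t=\Lambda s+\Re\Lambda u$ and $\|t-s\|\le C_n^*\|u\|$.
\end{proposition}
\begin{proof}
Let $a_j$ be the nodes of $s$, and let $\delta_j=1-|a_j|$. Identify $\ell\in\R^2$ with the polynomial $\ell(z)=\ell_1+\ell_2z$. Define a norm on $\R^2$ by
\[
|\ell|_s=\max_j\max\big(\delta_j|\ell(a_j)|,\ \delta_j^2|\ell_2|\big),
\]
and let $|\cdot|_s'$ be the dual norm. We have $\ell\cdot\Lambda u=(2\pi\ii)^{-1}\int_\T\ell(z)u(1/z)\dd z$. Move the contour to the boundary of the union of the hyperbolic disks of radius $4$ about the $a_j$. By~\eqref{eq:far}, this gives $|\Re\Lambda u|_s'\le C_n\|u\|$.

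Consider the real $t\in\cR_k$ with $\|t-s\|\le\varrho$, where $\varrho\le\frac12(\tanh1)^n\sigma_k(s)$. They have exact degree $k$, since $\sigma_k(t)\ge\sigma_k(s)/2$. By Proposition~\ref{prop:nodes}, every node of $t$ is within distance $1$ of a node of $s$, and conversely. In particular, these $t$ form a compact subset of $A$.

At such a function $t=p/q$, the tangent vectors to the real functions in $\cR_k$ are the $Y/q^2$ with real $Y$ of degree $\le2k$, as in the proof of Proposition~\ref{prop:snake}. For a node $a$ of $t$, let
\[
v_1=\frac{(1-|a|)z}{1-az},\qquad v_2=v_1^2 .
\]
These functions have norm one, and $\ell\cdot\Lambda v_1=(1-|a|)\ell(a)$ and $\ell\cdot\Lambda v_2=(1-|a|)^2\ell_2$. The functions $(\ee^{\ii\theta}v_i+\ee^{-\ii\theta}v_i^*)/2$ are tangent vectors of norm at most one. Since each $a_j$ is within distance $1$ of such an $a$, the image under $\Lambda$ of the unit ball of the tangent space has support function at least $c|\ell|_s$, with an absolute $c>0$. This image therefore contains the ball of radius $c$ for $|\cdot|_s'$.

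Now take $\varrho=2c^{-1}|\Re\Lambda u|_s'$, which is admissible if $C_n^*$ is large, and minimize
\[
\|t-s\|+2c^{-1}\big|\Lambda t-\Lambda s-\Re\Lambda u\big|_s'
\]
over real $t\in\cR_k$. The value at $t=s$ is $\varrho$, so the minimum is attained in the compact set above. Suppose that the second term is nonzero at a minimizer. Then a suitable tangent vector of norm at most one decreases it at rate $2$, and increases the first term at rate at most $1$. This is impossible, so the minimizer has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real} for $n=m+3$]
Here $\Lambda r=0$. We choose $K_1$ large in terms of $n$, and then $K_2$ large in terms of $n$ and $K_1$.

If $\sigma_n(r)>K_1$, let $s=s_n$. By Proposition~\ref{prop:nodes}, all nodes of $u=r-s$ are within distance $1$ of nodes of $s$. Moreover $\|u\|\le C_0$ and $\sigma_n(s)\ge K_1-C_0$. Proposition~\ref{prop:moments} gives a real $t\in\cR_n$ with $\Lambda t=0$ and $\|t-r\|\le C_n$.

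If $\sigma_{n-1}(r)\le K_2$, we subtract from $s_{n-2}$ its Taylor polynomial of degree two. By~\eqref{eq:sk}, the result is a real element of $\cR_n$ within $C_n$ of $r$.

In the remaining case $\sigma_n(r)\le K_1$ and $\sigma_{n-1}(r)>K_2$. Let $s=s_{n-1}$. Then $\|r-s\|\le C_0(1+K_1)$ and $\sigma_{n-1}(s)\ge K_2/2$. By Proposition~\ref{prop:nodes}, all nodes of $r$ with at most one exception $a$ are within distance $1$ of nodes of $s$. If there is no exception, or if $a$ is within distance $3$ of a node of $s$, we apply Proposition~\ref{prop:moments} to $u=r-s$ as before.

Otherwise $a$ is a simple node at distance more than $2$ from all other nodes of $r-s$. Write
\[
r-s=\frac{cz}{1-az}+u,\qquad c\ne0,
\]
where $a$ is not a node of $u$. Integrating over the hyperbolic circle of radius $1$ about $a$ and using~\eqref{eq:far}, we find $|c|\le C_n\|r-s\|(1-|a|)$. Hence $\|u\|\le C_n\|r-s\|$.

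It remains to replace the complex pole by a real one. For $\lambda=1\pm\ii$ put $(c_1,c_2)=\Re(\lambda c,\lambda ca)$. The mean of $c_1^2-c_2^2$ over the two signs is $|c|^2(1-|a|^2)$, and we choose a sign for which $c_1^2-c_2^2$ is at least this large. Since $|c_1|\le\sqrt2|c|$, the real number $a'=c_2/c_1$ satisfies $1-a'^2\ge(1-|a|^2)/2$. Thus $v=c_1z/(1-a'z)$ is a real element of $\cR_1$ with $\Lambda v=(c_1,c_2)$ and $\|v\|\le C_n\|r-s\|$.

Apply Proposition~\ref{prop:moments} to $s$ and $\lambda u$, which is possible because $K_2$ is large. As $\Lambda s$ is real and $\Re\lambda=1$, we obtain a real $t\in\cR_{n-1}$ with $\|t-s\|\le C_n\|r-s\|$ and
\[
\Lambda t=\Re\big(\lambda(\Lambda s+\Lambda u)\big)=-(c_1,c_2).
\]
The real function $t+v\in\cR_n$ satisfies $\Lambda(t+v)=0$, and its distance from $r$ is bounded in terms of $n$ alone. This completes the proof of Theorem~\ref{thm:real}.
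\end{proof}

\end{document}
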